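\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dil}{\operatorname{dil}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rown}[1]{\|#1\|_{2\to\infty}}

\begin{document}

\title{A Short Proof of Entry-Specific Bounds for Matrix Completion under Non-Uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a low-rank matrix is sampled non-uniformly, the accuracy attainable for an entry depends on where the entry lies. Xi, Yu and Chen bounded the error of a truncated SVD run on a submatrix tailored to each entry, using leave-one-out perturbation theory. We give a short, self-contained proof. It compares the sampling error, moment by moment, with a fully observed copy of the model of logarithmic size, and then sums a geometric series. The resulting bound is sharper in both the rank and the logarithmic factor. The original proof uses a signal-to-noise condition that its statement omits. We need only a weaker form of that condition, and we show that the bound is false without it.
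\end{abstract}

\section{Introduction}

Matrix completion asks for the missing entries of a low-rank matrix of which a few noisy entries have been revealed. Convex programs~\cite{CT} and spectral methods~\cite{KMO} solve this problem well when all entries are equally likely to be seen. When they are not, a useful guarantee should vary from entry to entry.

Xi, Yu and Chen~\cite[Theorem~1]{XYC} gave such a guarantee for Gaussian latent factors and monotone sampling probabilities. Their proof has three layers. It first shows that the signal is bounded, incoherent and well conditioned. It then verifies, through matrix Bernstein inequalities and truncation, the hypotheses of the eigenspace perturbation theorem of~\cite{AFWZ}, where most of the difficulty lies. Finally, a change of measure removes the effect of one very small sampling probability.

Can the bound be proved directly from the model? We show that two short lemmas suffice. The first bounds the moments of the sampling error by those of a small matrix \emph{drawn from the same model and fully observed}. This one inequality gives the operator norm bound and all the row bounds that we need, and it tolerates the small probability. The second lemma turns these bounds into an entrywise bound by a Neumann series. The only random matrix result we quote is the classical estimate for the extreme singular values of a standard Gaussian matrix.

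One correction to the original statement is unavoidable. As printed, it fails when the rank or the noise variance is much larger than the number of samples per row (Theorem~\ref{thm:false}). Outside that regime, whose boundary we locate up to a constant factor, we prove it with a stronger conclusion (Theorem~\ref{thm:main}).

\subsection{Related Work}

The standard route to entrywise bounds with logarithmically many samples per row is the leave-one-out method; see~\cite{AFWZ} and the streamlined account in~\cite{CCFM}. It builds an auxiliary eigenspace for each row, aligns these spaces by the Davis--Kahan theorem, and closes a system of inequalities by row concentration. None of these steps appears below.

A second line of work expands eigenvectors in powers of the noise~\cite{EKYY,EBW,CTP}, and Tran and Vu~\cite{TV} combine such an expansion with contour integration to remove the condition number. These results rest on explicit walk counts and require more than $\log^2 n$ samples per row. We borrow the series in the form given in~\cite[Eq.~(11)]{CTP}, along with the practice of cutting it at a logarithmic power. Taking the order of the moment inversely proportional to the power is also a known device~\cite{EKYY,Har1}. Recently, Hariri~\cite{Har1,Har2} used trace moments to reach a single logarithm in noiseless, uniform completion by other algorithms.

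Our closest source is the dimension compression argument of Bandeira and van Handel~\cite[Proposition~2.1]{BvH}. They compare the trace moments of a matrix with independent entries to those of a smaller Wigner matrix, one shape of walk at a time, so that shapes never have to be counted. We adapt their idea in two ways: we apply it to rows of powers of the error, and we keep the latent factors inside the expectation. The second change makes the model its own comparison matrix and removes the need for truncation.

\section{Problem setup}

\textit{Notation:} For a matrix $X$, we write $X_{x\cdot}$ for row $x$, $s_l(X)$ for the $l$-th largest singular value, $\|X\|=s_1(X)$, $\rown{X}=\max_x\|X_{x\cdot}\|_2$ and $\|X\|_\infty=\max_{x,y}|X_{xy}|$. The dilation of $X$ is the symmetric matrix
\[
\dil(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},
\]
whose nonzero eigenvalues are the nonzero numbers $\pm s_l(X)$. As in~\cite{XYC}, the dimensions satisfy $m\asymp n$. The constants $c,C,C'$ and those hidden in $\lesssim$ depend only on the fixed bounds on $m/n$. Throughout, $n\ge2$, $\delta\in(0,1)$ and
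\[
L=\log(n/\delta).
\]

\subsection{Latent Variable Model}

We work in the model of~\cite{XYC}. The signal $M^\ast\in\R^{n\times m}$ and the data $Y$ are
\[
M^\ast_{uv}=\langle a_u,b_v\rangle,\qquad
Y_{uv}=\Omega_{uv}(M^\ast_{uv}+E_{uv}),
\]
where $a_u,b_v\sim N(0,I_r)$, $E_{uv}\sim N(0,\sigma^2)$ and $\Omega_{uv}\sim\mathrm{Bernoulli}(P_{uv})$ are all independent. The estimator knows $r\ge1$ and $P$.

\subsection{Monotone Sampling Probabilities}

\begin{assumption}\label{as:mono}
The probability $P_{uv}$ is non-increasing in each of $u$ and $v$.
\end{assumption}

\section{Algorithm: submatrix completion}
\label{sec:alg}

We recall the estimator of~\cite{XYC}. Given a target $(i,j)$, put
\[
p_k=\min\{P_{\max\{i,k\},k},\,P_{k,\max\{j,k\}}\}.
\]
Let $k^\ast=k^\ast(i,j)$ maximize $kp_k$ over $k\le\min\{n,m\}$, and let $p^\ast=p^\ast(i,j)=p_{k^\ast}$. Select the rows $\cI=[k^\ast]\cup\{i\}$ and the columns $\cJ=[k^\ast]\cup\{j\}$, and set $X_{uv}=Y_{uv}/P_{uv}$ on $\cI\times\cJ$. If both $i$ and $j$ exceed $k^\ast$, we call $(i,j)$ the \emph{corner} and set $X_{ij}=2Y_{ij}$ instead, as prescribed in~\cite[Section~V-B]{XYC}.\footnote{Any weight in $[0,2/p^\ast]$ can replace $2$. Lemma~\ref{lem:weights} still holds because $P_{ij}\le p^\ast$ at the corner, and we use nothing else about the weights.} The estimate $\hat M_{ij}$ is the $(i,j)$ entry of the rank-$r$ truncated SVD of $X$.

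Let $A$ and $B$ have rows $(a_u)_{u\in\cI}$ and $(b_v)_{v\in\cJ}$, and restrict $E$ to $\cI\times\cJ$. Monotonicity enters only through the following observation, in which $\circ$ is the entrywise product.

\begin{lemma}\label{lem:weights}
Under Assumption~\ref{as:mono}, if $p^\ast>0$, then $X=H\circ(AB^\top+E)$, where the entries of $H$ are independent of each other and of $(A,B,E)$, and
\[
0\le H_{uv}\le 2/p^\ast,\qquad \EE H_{uv}\le2.
\]
Moreover, $\EE H_{uv}=1$ for all but at most one entry.
\end{lemma}
\begin{IEEEproof}
If $u\le k^\ast$ or $v\le k^\ast$, then $P_{uv}\ge p^\ast$ and $H_{uv}=\Omega_{uv}/P_{uv}$. The only other possible entry is the corner, where $H_{ij}=2\Omega_{ij}$.
\end{IEEEproof}

\section{Theoretical Guarantees}
\label{sec:results}

Theorem~1 of~\cite{XYC} asserts that, with probability at least $1-\delta$, every entry with $k^\ast p^\ast\ge cL$ satisfies
\begin{equation}\label{eq:original}
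|\hat M_{ij}-M^\ast_{ij}|\le Cr(r+\sigma)\sqrt{\frac{L^5}{k^\ast p^\ast}}.
\end{equation}

\subsection{Upper bound}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:mono} hold. With probability at least $1-\delta$, simultaneously for all $(i,j)$ such that
\begin{equation}\label{eq:cond}
k^\ast p^\ast\ge c\,(r+\sigma^2+L),
\end{equation}
the error obeys
\begin{equation}\label{eq:main}
|\hat M_{ij}-M^\ast_{ij}|\le C(r+L)\sqrt{\frac{r+\sigma^2+L}{k^\ast p^\ast}}.
\end{equation}
\end{theorem}

Since $r\ge1$ and $L\ge\log2$, the right side of~\eqref{eq:main} is at most $C'r(r+\sigma)\sqrt{L^3/(k^\ast p^\ast)}$. This gives~\eqref{eq:original} with a factor $L$ to spare. When $r+\sigma^2\lesssim L$, and in particular for bounded rank and noise level, \eqref{eq:cond} is the printed hypothesis $k^\ast p^\ast\gtrsim L$.

For larger $r+\sigma^2$, condition~\eqref{eq:cond} asks for no more, up to constants, than the original proof does. That proof applies~\cite[Theorems~3 and~4]{XYC} to $AB^\top$, and these assume that $s_r(AB^\top)$ exceeds $(\|AB^\top\|_\infty+\sigma)\sqrt{k^\ast/p^\ast}$ by a logarithmic factor. In this model $s_r(AB^\top)\asymp k^\ast$ and $\|AB^\top\|_\infty\gtrsim\sqrt r$ with high probability, so the assumption already forces $k^\ast p^\ast\gtrsim r+\sigma^2$.

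\subsection{Necessity of the sampling condition}

Neither $r$ nor $\sigma^2$ in~\eqref{eq:cond} can be replaced by a quantity of smaller order.

\begin{theorem}\label{thm:false}
Let $m=n\to\infty$, and let $d,r,\sigma$ vary with $n$ so that $d\to\infty$ and $40d\le r+\sigma^2\le n^{1/3}$. Take $P_{uv}=1$ for $u<n$ and $P_{nv}=d/n$. Then $k^\ast p^\ast=d$ throughout the last row, and with probability tending to one,
\[
\max_j|\hat M_{nj}-M^\ast_{nj}|\ge n/\sqrt d.
\]
\end{theorem}

For example, take $d=\log^2n$ and $\delta=n^{-2}$. The matrix $P$ is monotone and $d\ge cL$ for large $n$, yet the right side of~\eqref{eq:original} is $O(n^{2/3}L^{5/2}/\sqrt d)=o(n/\sqrt d)$. Thus $k^\ast p^\ast\ge cL$ alone does not imply~\eqref{eq:original}. By a union bound over the last row, this remains so if the probability $1-\delta$ is read separately for each entry.

\section{Key ideas of proof}
\label{sec:ideas}

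Fix a target and abbreviate $k=k^\ast$, $p=p^\ast$. The error and the latent factors are collected in
\[
W=\dil(X-AB^\top),\qquad F=\diag(A,B),
\]
whose rows are indexed by the disjoint union $\cI\sqcup\cJ$. We show that multiplying $F$ by powers of $W$ never produces an unusually large row, and that this property implies an entrywise bound.

\subsection{Comparison with a small, fully observed model}

For an integer $h\ge1$, draw $A_0,B_0\in\R^{2h\times r}$ and $E_0\in\R^{2h\times2h}$ from the same latent variable model, with the same $r$ and $\sigma$. Put
\[
Z=\dil(A_0B_0^\top+E_0),\qquad F_0=\diag(A_0,B_0).
\]

\begin{lemma}[Comparison]\label{lem:compare}
Suppose $h\le kp$, and let $\theta=\sqrt{18k/(ph)}$. For every $x\in\cI\sqcup\cJ$ and all integers $t\ge0$, $q\ge1$ with $tq\le h$,
\[
\EE\|(W^tF)_{x\cdot}\|_2^{2q}\le\theta^{2tq}\,\EE\|Z^tF_0\|^{2q}.
\]
The same holds with $F$ and $F_0$ replaced by identity matrices.
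\end{lemma}

We will take $h\asymp L$. The right side involves no sampling mask and only operator norms, so it is easy to bound. The lemma rests on the fact that every monomial in independent centered Gaussians has a non-negative mean.

\subsection{From powers of the error to entries}

The second lemma is deterministic and involves no condition number.

\begin{lemma}[Series]\label{lem:series}
Let $S$ and $W$ be symmetric matrices of the same size, let $S$ have rank $R$, and let the columns of $U$ be an orthonormal basis of the range of $S$. Suppose that, for some $\rho,\eta>0$, we have $\|W\|\le\rho$, $s_R(S)\ge3\rho$ and
\[
\rown{W^tU}\le\eta\rho^t\quad\text{for all }t\ge0.
\]
Then the best rank-$R$ approximation $\hat S$ of $S+W$, obtained by truncating its SVD, satisfies
$\|\hat S-S\|_\infty\le30\,\eta^2\rho$.
\end{lemma}

Lemma~\ref{lem:compare} supplies these hypotheses for $S=\dil(AB^\top)$, with $\eta^2\lesssim(r+L)/k$ and $\rho^2\lesssim k(r+\sigma^2+L)/p$. The product $\eta^2\rho$ is then the bound~\eqref{eq:main}. Complete proofs are in the appendices.

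\section{Discussion}

We have derived the entry-specific bound from one moment comparison and one geometric series. The argument never uses that $k^\ast$ is a maximizer, so it applies to any submatrix size chosen from $P$ alone. It does use the randomness of the latent factors, which is part of the theorem's model. For a fixed incoherent signal, the setting of~\cite{AFWZ,TV}, Lemma~\ref{lem:series} remains available but Lemma~\ref{lem:compare} would need a substitute.

\appendices

\section{Technical Lemmas}

We quote one fact~\cite[Theorem~II.13]{DS}. If $G\in\R^{N\times N'}$ has independent $N(0,1)$ entries and $z\ge0$, then
\begin{align}
\PP\big(\|G\|>\sqrt N+\sqrt{N'}+z\big)&\le e^{-z^2/2},\label{eq:smax}\\
\PP\big(s_{N'}(G)<\sqrt N-\sqrt{N'}-z\big)&\le e^{-z^2/2},\label{eq:smin}
\end{align}
the latter for $N\ge N'$.

\begin{lemma}[Norms in the small model]\label{lem:small}
We have
\begin{align*}
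\alpha&:=(\EE\|Z\|^{4h})^{1/(4h)}\lesssim\sqrt{h(r+\sigma^2+h)},\\
\beta&:=(\EE\|F_0\|^{4h})^{1/(4h)}\lesssim\sqrt{r+h}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Integrating~\eqref{eq:smax} gives
\[
(\EE\|G\|^{4h})^{1/(4h)}\lesssim\sqrt N+\sqrt{N'}+\sqrt h.
\]
Applied to $A_0$ and $B_0$, this bounds $\beta$. Given $B_0$, the rows of $A_0B_0^\top+E_0$ are independent $N(0,B_0B_0^\top+\sigma^2I)$ vectors. The matrix therefore has the law of $G(B_0B_0^\top+\sigma^2I)^{1/2}$, with $G$ a $2h\times2h$ standard Gaussian matrix independent of $B_0$. This product has norm at most $\|G\|(\|B_0\|+\sigma)$, which bounds $\alpha$.
\end{IEEEproof}

\section{Proofs for Section~\ref{sec:ideas}}

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $K=FF^\top$, or $K=I$ for the second assertion. View the entries of $X$ as the edges of the complete bipartite graph on $\cI\sqcup\cJ$. We must bound the mean of
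\begin{equation}\label{eq:walks}
\big((W^tKW^t)_{xx}\big)^q=\sum_\gamma K_\gamma\prod_eW_e^{\mu_e}.
\end{equation}
Here $\gamma$ runs over the $2q$-tuples of walks of length $t$ starting at $x$. The product is over the distinct undirected edges of $\gamma$, and $\mu_e$ counts the traversals of $e$, so $\sum_e\mu_e=2tq$. Finally, $K_\gamma=\prod_{l=1}^qK_{y_{2l-1}y_{2l}}$, where $y_1,\dots,y_{2q}$ are the endpoints of the walks. Let $\ell$ be the number of distinct edges of $\gamma$, and $\nu$ the number of its vertices other than $x$. By connectedness, $\nu\le\ell$.

\emph{Terms that vanish.} For $e=(u,v)$ we have
\[
W_e=(H_e-1)\langle a_u,b_v\rangle+H_eE_e.
\]
If $\mu_e=1$ and $\EE H_e=1$, averaging over $(H_e,E_e)$ shows that the term has mean zero. By Lemma~\ref{lem:weights}, each remaining term has at most one edge with $\mu_e=1$, so $2\ell-1\le2tq$. Since $\ell$ is an integer, the corner costs nothing:
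\begin{equation}\label{eq:few}
\nu\le\ell\le tq\le h.
\end{equation}

\emph{The size of a term.} Define its fully observed counterpart
\[
g(\gamma)=\EE\Big[K_\gamma\prod_{e=(u,v)}\big(\langle a_u,b_v\rangle+E_e\big)^{\mu_e}\Big].
\]
Multiplying out the bracket gives a sum of monomials in independent centered Gaussians. Each has non-negative mean, so $g(\gamma)\ge0$. Given $H$, the term in~\eqref{eq:walks} is the sum of the same monomials, with coefficients of modulus at most $\prod_e(1+H_e)^{\mu_e}$. Lemma~\ref{lem:weights} gives $\EE(1+H_e)^\mu\le3(3/p)^{\mu-1}=p\,(3/p)^\mu$ for $\mu\ge1$. Using $p^\ell\le p^\nu$, we obtain
\begin{equation}\label{eq:term}
\Big|\EE\Big[K_\gamma\prod_eW_e^{\mu_e}\Big]\Big|\le(3/p)^{2tq}\,p^\nu g(\gamma).
\end{equation}

\emph{Summing the terms.} Two tuples have the same \emph{shape} if they differ by an injective relabeling of rows and of columns. The numbers $\nu$, $\ell$ and $g$ depend only on the shape. A shape occurs at most $(2k)^\nu$ times in~\eqref{eq:walks}, since $|\cI|,|\cJ|\le2k$. By~\eqref{eq:term}, a shape satisfying~\eqref{eq:few} contributes at most
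\[
(3/p)^{2tq}(2kp/h)^\nu\,h^\nu g\le\theta^{2tq}\,h^\nu g
\]
to the mean, because $2kp/h\ge1$ and $\nu\le tq$.

Now fix a vertex $x_0$ of the small model on the same side as $x$, and expand $\EE\|(Z^tF_0)_{x_0\cdot}\|_2^{2q}$ as in~\eqref{eq:walks}, with $I$ in place of $F_0$ for the second assertion. Each tuple contributes exactly the value $g\ge0$ of its shape. A shape satisfying~\eqref{eq:few} occurs at least $h^\nu$ times, since each new vertex has at least $2h-\nu\ge h$ available labels. Hence the sum of $h^\nu g$ over these shapes is at most
\[
\EE\|(Z^tF_0)_{x_0\cdot}\|_2^{2q}\le\EE\|Z^tF_0\|^{2q}.
\]
This proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:series}}

Dividing $S$ and $W$ by $\rho$, assume $\rho=1$. Write $\hat S=V\Lambda V^\top$, where $\Lambda$ holds the $R$ eigenvalues of $S+W$ of largest modulus and $V$ holds orthonormal eigenvectors. By Weyl's inequality these eigenvalues have modulus at least $2$, and the others at most $1$. Thus $\|\Lambda^{-1}\|\le1/2$ and $\|\hat S-S\|\le2$.

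The eigenvector equation reads $V-WV\Lambda^{-1}=SV\Lambda^{-1}$. The left side has norm at most $3/2$, and the columns of the right side lie in the range of $U$. So both equal $UT$ for some $T$ with $\|T\|\le3/2$. Iterating $V=UT+WV\Lambda^{-1}$ gives the absolutely convergent series $V=\sum_{t\ge0}W^tUT\Lambda^{-t}$. Therefore
\begin{equation}\label{eq:series}
\hat S-S=\sum_{t,t'\ge0}(W^tU)\,D_{tt'}\,(W^{t'}U)^\top,
\end{equation}
where $D_{00}=T\Lambda T^\top-U^\top SU$, and $D_{tt'}=T\Lambda^{1-t-t'}T^\top$ for $t+t'\ge1$. The latter coefficients satisfy
\[
\sum_{t+t'\ge1}\|D_{tt'}\|\le\frac94\sum_{t+t'\ge1}2^{1-t-t'}=\frac{27}{2}<14.
\]
To bound $D_{00}$, read~\eqref{eq:series} in operator norm. Since $\|W^tU\|\le1$,
\[
\|D_{00}\|=\|UD_{00}U^\top\|\le\|\hat S-S\|+14\le16.
\]
Now read~\eqref{eq:series} entry by entry. Every row of every $W^tU$ has norm at most $\eta$, so $\|\hat S-S\|_\infty\le(16+14)\eta^2$. \hfill$\blacksquare$

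\section{Proofs for Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $h=\lceil6\log_2((n+m)/\delta)\rceil\asymp L$ and fix a target satisfying~\eqref{eq:cond}. For $c$ large, $k\ge kp\ge32(r+h)$. Set $\rho=4\theta\alpha$ and $\eta=4\beta/\sqrt k$. By Lemma~\ref{lem:small},
\begin{equation}\label{eq:params}
\rho\lesssim k\sqrt{\frac{r+\sigma^2+L}{kp}},\qquad \eta^2\lesssim\frac{r+L}{k}.
\end{equation}
In particular, $\rho\le k/12$ for $c$ large. We use three estimates.

(a) For $0\le t<h$, let $q=\lfloor h/(t+1)\rfloor$, so that $h/2\le(t+1)q\le h$. Lemma~\ref{lem:compare} and H\"older's inequality give $\EE\|(W^tF)_{x\cdot}\|_2^{2q}\le\big((\theta\alpha)^t\beta\big)^{2q}$. By Markov's inequality,
\[
\PP\big(\|(W^tF)_{x\cdot}\|_2>2\beta\rho^t\big)\le2^{-2(t+1)q}\le2^{-h}.
\]

(b) The second assertion of Lemma~\ref{lem:compare}, with $t=h$ and $q=1$, gives
\[
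\EE\|W\|^{2h}\le\sum_x\EE\|(W^h)_{x\cdot}\|_2^2\le(n+m)(\theta\alpha)^{2h}.
\]
Hence $\PP(\|W\|>\rho/2)\le(n+m)2^{-h}$.

(c) By~\eqref{eq:smin} with $z=\sqrt k/4$, both $s_r(A)$ and $s_r(B)$ are at least $\sqrt k/2$, except with probability $2e^{-k/32}\le2\cdot2^{-h}$.

Summed over all $x$, all $t<h$ and at most $nm$ targets, the failure probabilities total at most
\[
nm(n+m)(h+2)2^{-h}\le(n+m)^32^{-h/2}\le\delta.
\]

Suppose that no failure occurs. By (c), $S=\dil(AB^\top)$ has rank $2r$, with $s_{2r}(S)\ge k/4\ge3\rho$, and $U=F(F^\top F)^{-1/2}$ is an orthonormal basis of its range. For $t<h$, (a) and (c) give
\[
\rown{W^tU}\le\frac2{\sqrt k}\rown{W^tF}\le\eta\rho^t.
\]
For $t\ge h$, (b) gives $\rown{W^tU}\le\|W\|^t\le2^{-h}\rho^t\le\eta\rho^t$, since $2^h\ge k$ and $\beta\ge1$. Thus Lemma~\ref{lem:series} applies. The rank-$2r$ truncation of $S+W=\dil(X)$ is the dilation of the rank-$r$ truncation of $X$. Hence $|\hat M_{ij}-M^\ast_{ij}|\le30\eta^2\rho$, and~\eqref{eq:params} yields~\eqref{eq:main}. \hfill$\blacksquare$

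\subsection{Proof of Theorem~\ref{thm:false}}

For a target in the last row, $p_k=d/n$ for every $k$. So $k^\ast=n$, $k^\ast p^\ast=d$, and all these targets use the same $n\times n$ matrix $X$. Let $\hat X$ be its rank-$r$ truncation, and let $\mathcal O$ be the set of observed positions in its last row. The bounds below hold with probability tending to one.

By~\eqref{eq:smax}, $\|A\|\|B\|+\|E\|\le2n$. Thus $M^\ast$, and also the matrix formed by the first $n-1$ rows of $X$, have norm at most $2n$. Keeping only the last row of $X$ is therefore an approximation of rank at most one with error at most $2n$. It follows that $\|X-\hat X\|\le2n$, and so
\[
\|(\hat X-M^\ast)-X\|\le4n.
\]

Given $a_n$ and $\mathcal O$, the entries $X_{nv}$ with $v\in\mathcal O$ are independent centered Gaussians of variance $(n/d)^2(\|a_n\|_2^2+\sigma^2)$. By Chebyshev's inequality, $|\mathcal O|/d$ and $(\|a_n\|_2^2+\sigma^2)/(r+\sigma^2)$ tend to one in probability, and then so does the ratio of $\|X_{n\cdot}\|_2^2$ to $n^2(r+\sigma^2)/d$. Hence $|\mathcal O|\le2d$ and $\|X_{n\cdot}\|_2\ge6n$.

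Since $X_{n\cdot}$ is supported on $\mathcal O$, the last row of $\hat X-M^\ast$ has norm at least $6n-4n=2n$ on $\mathcal O$. One of its entries therefore has modulus at least $2n/\sqrt{2d}\ge n/\sqrt d$. \hfill$\blacksquare$

\end{document}
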